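# Sharp Stability–Bias Trade-offs for Sampling-Based Bayesian Optimisation via Localised Perturbed Maximisation (LPM)

Claude

*Autonomous unpublished manuscript*

## Abstract

The annealed objective (AO) of Li (2026) tempers Thompson sampling so that its query law is $1/\tau$-Lipschitz in total variation under sup-norm perturbations of the Gaussian-process (GP) path. The resulting regret penalty is $\mathcal O\{\tau\log(1/\tau)\}$ per query. We study the smallest penalty attainable by any rule that maps a sampled path to a query with this stability. The GP prior is well specified and the dimension is fixed. For Matérn-$\nu$ priors on convex bodies, the optimal order is $\tau$ when $1<\nu<2$ and $\tau^{2-2/\nu}$ when $\nu>2$. At $\nu=2$ our bounds differ by one logarithm. For squared-exponential priors on boxes, the optimal order is $\tau^2\log^2(1/\tau)/\log\log(1/\tau)$. An explicit two-step rule, localised perturbed maximisation (LPM), attains all the upper bounds. For $\nu>2$ and for squared-exponential priors, every stable rule that weights points only by their path values pays at least order $\tau$. AO is therefore polynomially suboptimal for these priors, however its temperature is tuned.

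## 1 Introduction

Thompson sampling (TS) for Bayesian optimisation (BO) draws a path from the GP posterior and evaluates the objective at its maximiser. An arbitrarily small change in the path can move that query across the domain. This matters when the path law is itself approximate, for example because of random features or estimated hyperparameters.

Li (2026) addresses this sensitivity within SALE, a method for surrogate-based Bayesian inference. Its BO branch uses AO, which draws a path $g$ and then a query with density proportional to $\exp(g/\tau)$. Writing $\mathcal A(\mathbb Q)$ for the query law induced by a path law $\mathbb Q$, Li proves

$$
\mathrm{TV}\{\mathcal A(\mathbb Q_1),\mathcal A(\mathbb Q_2)\}\le W_{1,\infty}(\mathbb Q_1,\mathbb Q_2)/\tau. \tag{1}
$$

Here TV is total variation and $W_{1,\infty}$ is the 1-Wasserstein distance for the sup-norm. Li also bounds the Bayesian regret of AO by a standard learning term plus $\mathcal O[T\tau\{1+\log(1/\tau)\}]$.

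We ask how much of this penalty is forced by (1). A loss of order $\tau$ might appear unavoidable, since a stable rule cannot reliably compare two values that differ by much less than $\tau$. However, the maximiser of a smooth path can be located from values at a distance, where the path has fallen by far more than $\tau$. The difficulty is to use this information while remaining stable at every continuous path, including flat and multimodal ones.

### 1.1 Contributions

The results hold under Assumption 1, which covers Matérn priors with $\nu>1$ on convex bodies and squared-exponential (SE) priors on boxes.

1. We determine the least optimisation bias of a stable path-based rule up to constants, except at $\nu=2$, where a logarithmic gap remains. The exponent changes at $\nu=2$.
2. We construct LPM, which satisfies (1) with the same constant as AO and attains the upper bounds.
3. For SE priors and $\nu>2$, we show that stable rules based only on path values have bias at least of order $\tau$.
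4. We show that the long-run average Bayesian regret of a path-based rule equals its bias, and that half the bias is a lower bound at every iteration. The lower bound extends asymptotically to arbitrary maps satisfying (1), provided that the design drives SALE's weighted variance to zero.

Section 2 fixes the framework and Section 3 discusses earlier work. Section 4 presents LPM and the main results, and Section 5 concludes. Appendix A specifies the smoothers, and Appendix B gives the proofs.

## 2 Problem Setup and Theoretical Framework

### 2.1 Standing GP Assumptions

**Assumption 1.** The dimension $d$ is fixed, $f\sim\mathcal{GP}(0,\kappa)$ on $\Omega\subset\mathbb R^d$, and one of the following holds.

- **(M)** $\Omega$ is compact and convex with nonempty interior, and $\kappa$ is a Matérn kernel with smoothness $\nu>1$.
- **(SE)** $\Omega$ is an axis-parallel box, rescaled to $[-1,1]^d$, and $\kappa$ is an SE kernel.

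The prior variance and the coordinate length scales are fixed and positive. Queries $\theta_1,\theta_2,\dots$ are non-anticipating, the initial design is empty, and observations carry independent $\mathcal N(0,\varsigma^2)$ noise with $\varsigma\ge0$.

Let $\mathbb P_t$ be the GP posterior after $t$ queries, with mean $\mu_t$ and variance $\sigma_t^2$. Let $f_t\sim\mathbb P_t$ be conditionally independent of $f$ given the history. Write $M(g)=\max_\Omega g$. The Bayesian regret is

$$
\mathfrak R_T=\sum_{t=0}^{T-1}\mathbb E\{M(f)-f(\theta_{t+1})\}.
$$

We write $\gamma_T$ for the maximal information gain at a fixed positive regularisation no smaller than $\varsigma^2$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed model. Throughout, $L=\log(1/\tau)$.

### 2.2 Stable Query Rules

**Definition 2.** A *rule* is a Markov kernel $A$ from $C(\Omega)$ to $\Omega$. It is *$\tau$-stable* if

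$$
\mathrm{TV}\{A(g),A(g')\}\le\|g-g'\|_\infty/\tau\qquad\text{for all }g,g'\in C(\Omega).
$$

Its *bias* and the *optimal bias* are

$$
b(A)=\mathbb E\Big\{M(f)-\int f\,\mathrm dA(f)\Big\},\qquad B(\tau)=\inf\{b(A):A\text{ is }\tau\text{-stable}\}.
$$

A rule induces the query law $\mathcal A(\mathbb Q)=\int A(g)\,\mathbb Q(\mathrm dg)$. This satisfies (1) if and only if $A$ is $\tau$-stable: integrate against couplings for one direction and take point masses for the other. Li's analysis of AO gives $B(\tau)\lesssim\tau L$ for small $\tau$.

## 3 Related Work

### 3.1 Stable Maximisation

On a fixed path, AO is the exponential mechanism of McSherry and Talwar (2007). For $N$ options with arbitrary values, Epasto et al. (2020) prove that $\tau$-stability forces a worst-case loss of order $\tau\log N$, which that mechanism attains. This is the closest lower bound known to us. We also require stability at every input, but we average the loss over a GP prior.

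The exponential mechanism can be inefficient for smooth objectives (Awan et al., 2019). Remedies include objective perturbation (Chaudhuri et al., 2011), the gradient mechanism of Reimherr and Awan (2019), and private gradient methods started from an exponential-mechanism draw (Lowy et al., 2024). They rely on bounded sensitivity of the gradient, which a sup-norm perturbation does not provide. LPM borrows the warm start and the perturbed objective from this literature. It calibrates its noise in a reproducing kernel Hilbert space (RKHS), following Hall et al. (2013).

### 3.2 Near-Maximisers of Gaussian Processes

Block et al. (2024) and Ota (2026) bound the canonical distance between the maximiser of a GP and its near-maximisers. Our Lemma 10 belongs to this line of work, and we claim no novelty for its Euclidean case. We need a version that allows a change of coordinates near the boundary, and a separate multiscale estimate for rough paths. The latter uses a hazard-rate argument familiar from Gaussian anti-concentration (Chernozhukov et al., 2015).

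### 3.3 Position of This Work

To our knowledge, Li (2026) gives the only earlier analysis of Bayesian regret under (1), and no lower bound was available. Our treatment of the learning term is standard (Srinivas et al., 2012; Russo and Van Roy, 2014). The contribution concerns the stability penalty.

## 4 Methods and Theory

### 4.1 Localised Perturbed Maximisation

LPM uses a continuous chart $\Phi:\Omega\to\mathbb R^d$ and a bandwidth $h$.

- Under (M), $\Phi(x)=x$ and $h=\tau^{1/\nu}$.
- Under (SE), $\Phi_i(x)=\arccos\{x_i/(1+n^{-2})\}$ and $h=1/n$, where $n=\lceil5L/\log L\rceil$.

Appendix A constructs a linear smoother $Sg=(\tilde Sg)(\Phi/h)$ such that

$$
\|\tilde Sg\|_{C^{d+2}(\mathbb R^d)}\le C\|g\|_\infty. \tag{2}
$$

Let $Z$ be a stationary GP on $\mathbb R^d$ whose RKHS is the Sobolev space $H^{d+2}(\mathbb R^d)$, and put $W=Z(\Phi/h)$. For $j\in\mathbb Z^d$, define

$$
\mathcal C_j=\{x\in\Omega:\Phi(x)/h\in j+[0,1]^d\},\qquad \mathcal C_j^+=\bigcup_{|i-j|_\infty\le1}\mathcal C_i .
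$$

> **Algorithm 1: Localised perturbed maximisation (LPM)**
>
> **Input:** a path $g$, a stability level $\tau$, and a constant $K$.
>
> 1. Draw a nonempty cell $J$ with $\Pr(J=j)\propto\exp\{\max_{\mathcal C_j}g/(2\tau)\}$.
> 2. Draw $W$ independently and return the maximiser of $Sg+K\tau W$ over $\mathcal C_J^+$, breaking ties lexicographically.

**Lemma 3.** Under Assumption 1, there is a constant $K$ such that LPM is $\tau$-stable for all sufficiently small $\tau$.

The proof is in Appendix B.2. We fix this $K$ from now on.

### 4.2 The Optimal Trade-off

**Theorem 4.** Under Assumption 1, as $\tau\downarrow0$,

$$
B(\tau)\asymp
\begin{cases}
\tau, & \text{under (M) with }1<\nu<2,\\[1mm]
\tau^{2-2/\nu}, & \text{under (M) with }\nu>2,\\[1mm]
\tau^2\,\dfrac{\log^2(1/\tau)}{\log\log(1/\tau)}, & \text{under (SE)}.
\end{cases}
$$

Under (M) with $\nu=2$, $\tau/\log(1/\tau)\lesssim B(\tau)\lesssim\tau$. LPM attains each upper bound.

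The upper bounds are proved in Appendix B.4 and the lower bounds in Appendix B.5.

**Remark 5.** The exponents have a simple interpretation. As in classical numerical differentiation, values known to accuracy $\tau$ determine a gradient to accuracy $\tau/h+h^{\nu-1}$, which is at best of order $\tau^{1-1/\nu}$. At a quadratic peak, the loss is the square of this error. For SE paths, polynomials of degree $n\asymp L/\log L$ take the place of local smoothing. Their gradient error at distance $\delta\ge n^{-2}$ from a face is $\tau n/\sqrt\delta$, and integrating its square gives $\tau^2n^2\log n$.

### 4.3 Limits of Tempering

Call a rule *value-based* if, for every $g$, the law $A(g)$ has a Lebesgue density that is constant on each level set of $g$. AO is value-based at any positive temperature, including one chosen from the path.

**Proposition 6.** Under (SE), or under (M) with $\nu>2$, there are $c,\tau_0>0$ such that every $\tau$-stable value-based rule with $\tau\le\tau_0$ has $b(A)\ge c\tau$.

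The proof is in Appendix B.6. For the SE kernels used in SALE, the bias of AO thus exceeds the optimum by a factor $\tau^{-1+o(1)}$.

### 4.4 Bayesian Regret under Stability

The results of this subsection are proved in Appendix B.7.

**Theorem 7.** Under Assumption 1, let $A_0,A_1,\dots$ be rules fixed in advance, and let $\theta_{t+1}\sim A_t(f_t)$. The expected regret of query $t+1$ is at least $b(A_t)/2$. Moreover, for $T\ge2$,

$$
\Big|\mathfrak R_T-\sum_{t=0}^{T-1}b(A_t)\Big|\le C\sqrt{T\gamma_T\log T}.
$$

**Corollary 8.** In the setting of Theorem 7, the infimum of $\liminf_T\mathfrak R_T/T$ over sequences of $\tau$-stable rules is $B(\tau)$. Under (SE) with $\tau=T^{-\alpha}$, $\alpha>0$, regret at most $T^{1/2+o(1)}$ is attainable by $\tau$-stable rules if and only if $\alpha\ge1/4$. For value-based rules the threshold is $\alpha\ge1/2$.

Inequality (1) also makes sense for maps that inspect the whole posterior rather than one path. Let $p_f\propto e^f$ be the normalised target density of SALE, and let $\bar\pi_t$ be the law whose density is the posterior mean of $p_f$. Put $V_t=\int\sigma_t^2\,\mathrm d\bar\pi_t$. Li's analysis of SALE's uncertainty-reduction branch works by showing that $V_t$ decays.

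**Proposition 9.** Under Assumption 1, suppose that the design satisfies $\mathbb EV_t\to0$. Let $\mathcal A_t$ be any maps from path laws to query laws, fixed in advance, that satisfy (1). Then

$$
\liminf_{t\to\infty}\mathbb E\Big\{M(f)-\int f\,\mathrm d\mathcal A_t(\mathbb P_t)\Big\}\ge B(\tau).
$$

## 5 Conclusion

The penalty for stability depends on the smoothness of the prior. AO is within a logarithm of optimal for Matérn priors with $1<\nu<2$. For $\nu>2$, and for SE priors on boxes, LPM improves on it by a power of $\tau$, and no stable path-based rule improves on LPM by more than a constant.

The logarithmic factor at $\nu=2$ remains open, and we have not tracked the dependence of the constants on $d$. LPM is analysed with exact maximisation and known smoothness. We make no claim about its empirical performance.

## Appendix A Construction of the Smoothers

### A.1 Matérn Kernels

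Let $m=\lceil2\nu\rceil$. Fix a finite set $\mathcal Y\subset\Omega$ that is unisolvent for polynomials of total degree at most $m$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one, and write $\chi_j=\chi(\cdot/h-j)$.

Whenever the support of $\chi_j$ meets $\Omega$, choose $z_j$ in the intersection. Let $P_jg$ be the polynomial interpolating $g$ on $(1-h)z_j+h\mathcal Y$, a set contained in $\Omega$ by convexity. Summing over these $j$, define

$$
Sg=\sum_j\chi_jP_jg,\qquad \tilde Sg=(Sg)(h\,\cdot).
$$

After rescaling by $h$, the nodes form a translate of $\mathcal Y$ at bounded distance from the support of $\chi_j$. This gives (2). On $\Omega$, the operator $S$ reproduces polynomials of degree at most $m$, and $Sg(x)$ depends only on values within distance $Ch$ of $x$.

For $e_\omega(x)=e^{\mathrm i\omega\cdot x}$, the Lipschitz constant on $\Omega$ satisfies

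$$
\mathrm{Lip}(Se_\omega-e_\omega)\le C|\omega|\min\{1,(h|\omega|)^m\}. \tag{3}
$$

For $h|\omega|\ge1$ this follows from (2). Otherwise, subtract the Taylor polynomial of $e_\omega$ at $z_j$. On the support of $\chi_j$, the function $P_je_\omega-e_\omega$ is then $\mathcal O\{(h|\omega|)^{m+1}\}$ and its gradient is $\mathcal O\{|\omega|(h|\omega|)^m\}$. The product rule gives (3).

### A.2 Squared-Exponential Kernels

Let $S$ be the tensor-product de la Vallée Poussin mean of the Chebyshev expansion. It has sup-norm at most $3^d$, fixes polynomials of coordinate degree at most $n$, and returns polynomials of coordinate degree at most $2n$ (DeVore and Lorentz, 1993).

Write $\mathsf T_k$ for the Chebyshev polynomials. By their extremal property, enlarging the cube by the factor $1+n^{-2}$ multiplies the sup-norm of $Sg$ by at most $\mathsf T_{2n}(1+n^{-2})^d\le C$. Put $\tilde Sg(y)=Sg\{(1+n^{-2})\cos(y/n)\}$, with the cosine taken coordinatewise. Bernstein's inequality for trigonometric polynomials gives (2).

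The spectral representation shows that the Taylor series of $f$ at $0$ converges to $f$ in mean square, and that $\mathbb E|\partial^af(0)|^2\le C^{|a|+1}a!$. Since $a!\ge|a|!\,d^{-|a|}$ and $n\log n\sim5L$, for small $\tau$,

$$
\mathbb E\|Sf-f\|_\infty\le(1+3^d)\sum_{|a|>n}\frac{\mathbb E|\partial^af(0)|}{a!}\le\frac{C^n}{\sqrt{n!}}\le\tau^2. \tag{4}
$$

## Appendix B Proofs

### B.1 Notation and Standard Results

The maximiser $x^\star$ of $f$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Write $\mathrm{gap}(x)=M(f)-f(x)$ and $\varrho(x,y)=|\Phi(x)-\Phi(y)|$. Other maximisers are selected measurably. We extend $f$ to a stationary field on $\mathbb R^d$ and enlarge the probability space when needed.

We use the Dudley, Borell–TIS and Sudakov–Fernique inequalities (Adler and Taylor, 2007). The last states that, of two centred continuous GPs, one with uniformly smaller increment variances has the smaller expected maximum. The path $f$ is $C^1$ with $\mathbb E\,\mathrm{Lip}(f)<\infty$. For $\nu>2$ and under (SE), it is $C^2$ with integrable $C^2$ norm on compact sets.

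Let $\mathcal H$ be the RKHS of $\kappa$ on $\Omega$. The following facts are standard; see van der Vaart and van Zanten (2008).

**(F1)** Suppose that finitely many functions $b_j$ satisfy $\|\sum c_jb_j\|_{\mathcal H}^2\le\sum c_j^2$ for all coefficients. Then $f=f^\circ+\sum\xi_jb_j$, where the $\xi_j$ are independent standard normals, independent of the continuous GP $f^\circ$.

**(F2)** Under (M), the spectral density is $s(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. The space $\mathcal H$ consists of restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$, and the prior has full support in $C(\Omega)$.

**(F3)** Under (SE), let $w=\kappa(\cdot,0)/\kappa(0,0)$. Then $\|x^aw\|_{\mathcal H}\le C^{|a|+1}\sqrt{a!}$. Hence $\mathcal H$ is dense in $C^2(\Omega)$, and the prior has full support there.

Under (M), fix $\zeta\in C_c^\infty(\mathbb R^d)$. For bounded $\ell$ and a sufficiently small constant $c_0$, (F1) applies to those functions

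$$
b_j=c_0\ell^\nu\zeta(\cdot/\ell-j),\qquad j\in\mathbb Z^d, \tag{5}
$$

whose support meets $\Omega$. Indeed, for $v=\sum c_j\zeta(\cdot-j)$, bounded overlap gives $\|v\|_{H^k}^2\lesssim\sum c_j^2$ for a fixed integer $k\ge\nu+d/2$. Scaling gives $\|\ell^\nu v(\cdot/\ell)\|_{H^{\nu+d/2}}\lesssim\|v\|_{H^{\nu+d/2}}$.

### B.2 Proof of Lemma 3

Let $\delta=\|g-g'\|_\infty$. The cell maxima of $g$ and $g'$ differ by amounts $\delta_j$ with $|\delta_j|\le\delta$. Along their linear interpolation, the selection probability $p_j$ has derivative $p_j(\delta_j-\sum_ip_i\delta_i)/(2\tau)$. The two laws of $J$ are therefore within $\delta/(2\tau)$ in TV.

Given $J=j$, the output is a function of the restriction of $Z+\tilde Sg/(K\tau)$ to $j+[-1,2]^d$. Multiply $\tilde S(g-g')$ by a translate of a fixed smooth cutoff that equals one on this cube. By (2), the product has $H^{d+2}$ norm at most $C\delta$. The Cameron–Martin formula and Pinsker's inequality bound the conditional TV distance by $C\delta/(2K\tau)$. Taking $K\ge C$ and adding the two bounds proves the claim. ∎

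### B.3 Near-Maximisers

**Lemma 10.** Let $\psi\in\mathcal H$, and let $F$ be $C^1$ on the interval $I=\psi(\Omega)$. For every $\lambda>0$,

$$
\mathbb E\max_{x\in\Omega}\big[\lambda|F\{\psi(x)\}-F\{\psi(x^\star)\}|-\mathrm{gap}(x)\big]\le\frac{\lambda^2\|\psi\|_{\mathcal H}}{\sqrt{2\pi}}\int_IF'(v)^2\,\mathrm dv .
$$

*Proof.* We may assume that $\psi$ is not constant. Let $\varphi(t)=M(f+t\psi)$, with convex conjugate $\varphi^*$. For $v$ interior to $I$, let $t(v)$ be the smallest minimiser of the coercive function $t\mapsto\varphi(t)-tv$. Then $t(v)\in\partial\varphi^*(v)$.

We have $-M(f)\le\varphi^*\{\psi(x)\}\le-f(x)$ for all $x\in\Omega$. Thus $\varphi^*$ is finite and continuous on $I$, with minimum $-M(f)$ at $\psi(x^\star)$. If $I_x$ is the interval between $\psi(x^\star)$ and $\psi(x)$, then

$$
\mathrm{gap}(x)\ge\varphi^*\{\psi(x)\}-\varphi^*\{\psi(x^\star)\}=\int_{I_x}|t(v)|\,\mathrm dv .
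$$

The maximum in the lemma is therefore at most $\int_I\{\lambda|F'(v)|-|t(v)|\}_+\,\mathrm dv$.

Adding $a\psi$ to $f$ changes $t(v)$ to $t(v)-a$. By (F1) with the single function $\psi/\|\psi\|_{\mathcal H}$, the variable $t(v)$ has a density bounded by $\|\psi\|_{\mathcal H}/\sqrt{2\pi}$. Now use $\int_{\mathbb R}(a-|t|)_+\,\mathrm dt=a^2$ for $a\ge0$. ∎

**Lemma 11.** Put $Q=C$ under (M) and $Q=C\log(2n)$ under (SE), where $n\ge1$ may be arbitrary. For $C$ large enough and every $\lambda>0$,

$$
\mathbb E\max_x\{\lambda\varrho(x,x^\star)-\mathrm{gap}(x)\}\le Q\lambda^2. \tag{6}
$$

If a centred continuous GP $X$ satisfies $\mathrm{Var}\{X(x)-X(y)\}\le\mathrm{Var}\{f(x)-f(y)\}+\lambda^2\varrho(x,y)^2$, then $\mathbb EM(X)\le\mathbb EM(f)+dQ\lambda^2$.

*Proof.* Under (M), apply Lemma 10 to each coordinate function, with $F(v)=v$, and sum.

Under (SE), use $\psi_i^\pm=(1+n^{-2}\pm x_i)w$ and $F(v)=\sqrt v$. These functions have bounded RKHS norms and values in $[cn^{-2},3]$, so $\int F'^2\lesssim\log(2n)$. The planar point $(\sqrt{\psi_i^+},\sqrt{\psi_i^-})$ has polar angle $\Phi_i/2$ and radius bounded below. Hence $\varrho$ is at most a constant times the largest increment of the $2d$ functions $\sqrt{\psi_i^\pm}$, and (6) follows.

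For the last claim, let $\xi\sim\mathcal N(0,I_d)$ be independent of $f$. Sudakov–Fernique gives $\mathbb EM(X)\le\mathbb EM(f+\lambda\xi\cdot\Phi)$. Subtract the centred variable $\lambda\xi\cdot\Phi(x^\star)$, and apply (6) with $\lambda|\xi|$ in place of $\lambda$. ∎

Rough paths require an estimate on their own scale. Define $\Gamma(r)=\inf\{\mathrm{gap}(x):x\in\Omega,\ |x-x^\star|\ge r\}$, with $\inf\emptyset=\infty$.

**Lemma 12.** Under (M), $\Pr\{\Gamma(r)\le\epsilon r^\nu\}\le C\sqrt\epsilon$ for all $r,\epsilon>0$.

*Proof.* Let

$$
\Theta(r)=\sup_{R\ge r,\ \epsilon>0}\epsilon^{-1/2}\Pr\{\Gamma(R)\le\epsilon R^\nu\}.
$$

This is nonincreasing and vanishes for $r>\mathrm{diam}\,\Omega$. It suffices to prove $\Theta(r)\le C+\Theta(2r)/2$.

*Step 1: removing an independent component.* Call a field $v$ *$r$-regular* if $\Pr(\sup|v|>t)\le Ce^{-t^2/C}$ on every cube of side $r$. If $z$ is a random point independent of such a field, a union bound over cubes gives

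$$
|v(x)|\le Y\log(2+|x-z|/r)\quad\text{for all }x,\qquad \mathbb EY^2\le C. \tag{7}
$$

Suppose that $f=g+u$, where $g$ and $u$ are independent and $r^{-\nu}u$ is $r$-regular. Let $z$ maximise $g$ on $\Omega$, so that $\mathrm{gap}(z)\le u(x^\star)-u(z)$. For $i\ge1$, the event $2^ir\le|x^\star-z|<2^{i+1}r$ implies $\Gamma(2^ir)\le CiYr^\nu$. Its probability is at most

$$
\Pr(Y>2^{i/4})+C\Theta(2r)\,(i\,2^{i/4-i\nu})^{1/2}.
$$

Since $\nu>1$, summing over $i\ge k\ge1$ yields

$$
\Pr(|x^\star-z|\ge2^kr)\le C\{1+\Theta(2r)\}2^{-k/4}. \tag{8}
$$

*Step 2: near-ties.* Fix $r\le\mathrm{diam}\,\Omega$ and put $\ell=r/(4\sqrt d)$. In (5), take $0\le\zeta\le1$ equal to one on $[0,1]^d$ and supported in $[-1,2]^d$. Write $f=f^\circ+\sum\xi_jb_j$. Let $U_j=\Omega\cap\ell(j+[0,1)^d)$, and let $j^\star$ be the index with $x^\star\in U_{j^\star}$.

Condition on everything except $\xi_j$. Since $b_j$ is constant and maximal on $U_j$, the values of $\xi_j$ for which the maximum is attained in $U_j$ form an upper half-line. Let $t_j\in[-\infty,\infty]$ be its endpoint. Uniqueness of $x^\star$ gives $\sum_j\Pr(\xi_j>t_j)\le1$.

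The function $b_j$ vanishes at distance $r$ or more from any point of $U_j$. Consequently, $j^\star=j$ and $\Gamma(r)\le\epsilon r^\nu$ together force $t_j\le\xi_j\le t_j+C\epsilon$. The standard normal hazard rate at $t$ is at most $1+t_+$. For $a\ge1$, it follows that

$$
\Pr\{\Gamma(r)\le\epsilon r^\nu,\ \xi_{j^\star}\le a\}\le C\epsilon(1+a)\sum_j\Pr(\xi_j>t_j)\le C\epsilon a .
$$

*Step 3: closing the recursion.* Apply (8) with $g=f^\circ$. At most $C2^{kd}$ cells lie within $2^kr$ of $z$, and $z$ is independent of the $\xi_j$. Hence

$$
\Pr(\xi_{j^\star}>a)\le C2^{kd}e^{-a^2/2}+C\{1+\Theta(2r)\}2^{-k/4}.
$$

Take $a=\epsilon^{-1/2}$ and $k=\lceil a\rceil$. For $\epsilon$ below a constant $\epsilon_0$, the last two displays give

$$
\Pr\{\Gamma(r)\le\epsilon r^\nu\}\le\{C+\Theta(2r)/2\}\sqrt\epsilon .
$$

For $\epsilon\ge\epsilon_0$, this holds after enlarging $C$. Monotonicity of $\Theta$ gives the recursion. ∎

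For $0<r\le1$, define $\varpi(r)=r^{\nu-1}$ if $\nu<2$, $\varpi(r)=r\log(e/r)$ if $\nu=2$, and $\varpi(r)=r$ if $\nu>2$.

**Lemma 13.** Under (M), let $\hat x$ be any random point of $\Omega$, possibly dependent on $f$, with $\mathbb E\,\mathrm{gap}(\hat x)\le r\varpi(r)$. Then

$$
\mathbb E\sup_{|x-\hat x|\le r}|\nabla f(x)-\nabla f(\hat x)|\le C\varpi(r).
$$

*Proof.* For $\nu>2$, use the $C^2$ norm of $f$. For $\nu=2$, the canonical metric of $\nabla f$ at distance $r$ is $\mathcal O\{r\sqrt{\log(e/r)}\}$, and Dudley's bound on the global modulus of continuity suffices.

Let $\nu<2$, and choose $k_0$ with $2^{-k_0-1}<r\le2^{-k_0}$. Split $f$ into independent stationary fields $u_0,\dots,u_{k_0}$. For $k<k_0$, the field $u_k$ carries the frequencies $2^k-1\le|\omega|<2^{k+1}-1$, and $u_{k_0}$ carries the rest.

Fix $k$ and put $R=2^{-k}$. The field $R^{-\nu}u_k(R\,\cdot)$ has spectral density at most $C(1+|\omega|)^{-2\nu-d}$, supported in $|\omega|\le2$ when $k<k_0$. By Dudley and Borell–TIS, the fields $R^{-\nu}u_k$ and $R^{1-\nu}\nabla u_k$ are $R$-regular. So is $R^{2-\nu}\nabla^2u_k$ when $k<k_0$.

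Let $z_k$ maximise $f-u_k$ on $\Omega$. By (8) and Lemma 12, $\Pr(|x^\star-z_k|\ge tR)\le Ct^{-1/4}$ for $t\ge1$. Since $\mathbb E\,\mathrm{gap}(\hat x)\le R^\nu$, we also have

$$
\Pr(|\hat x-x^\star|\ge tR)\le\Pr\{\mathrm{gap}(\hat x)>\sqrt tR^\nu\}+\Pr\{\Gamma(tR)\le\sqrt tR^\nu\}\le Ct^{-1/4}.
$$

Thus $\log(3+|\hat x-z_k|/R)$ has a bounded second moment. By (7) and Cauchy–Schwarz, each of the regular fields above has bounded expected supremum on the ball of radius $R$ about $\hat x$. The expectation in the lemma is therefore at most

$$
C2^{-k_0(\nu-1)}+Cr\sum_{k<k_0}2^{k(2-\nu)}\le Cr^{\nu-1}.\qquad∎
$$

### B.4 Proof of the Upper Bounds in Theorem 4

Run LPM on $f$, with output $\theta$. Put $e=Sf-f+K\tau W$, and let $\bar x$ maximise $f$ on $\mathcal C_J^+$.

#### B.4.1 Cell Selection

Choose $j^\star$ with $x^\star\in\mathcal C_{j^\star}$. Call $j$ *far* if $q_j:=|j-j^\star|_\infty-1\ge1$. For nonempty cells, define

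$$
\beta_j=\frac{M(f)-\max_{\mathcal C_j}f}{2\tau},\qquad \Lambda=\min_{j\text{ far}}\frac{\beta_j}{q_j}.
$$

Also put $N(t)=\sum_{j\in\mathbb Z^d,\,|j|_\infty\ge2}e^{-t(|j|_\infty-1)/2}$.

We have $\mathrm{gap}(\bar x)\le2\tau\beta_J\mathbf 1\{J\text{ far}\}$. Since $\beta_{j^\star}=0$, we have $\Pr(J=j\mid f)\le e^{-\beta_j}$, and so

$$
\Pr(J\text{ far},\ \beta_J>v\mid f)\le\min\{1,e^{-v/2}N(\Lambda)\}.
$$

Integrating over $v>0$ gives

$$
\mathbb E\,\mathrm{gap}(\bar x)\le8\tau\,\mathbb E\Psi(\Lambda),\qquad\Psi=\log(1+N). \tag{9}
$$

The function $\Psi$ is decreasing, satisfies $\Psi(t)\lesssim\log(2+1/t)$, and is integrable on $(0,\infty)$.

If $\Lambda\le t$, there are $x\in\Omega$ and an integer $q\ge1$ such that

$$
\varrho(x,x^\star)\ge qh,\qquad\mathrm{gap}(x)\le2\tau tq. \tag{10}
$$

For $\lambda=4\tau t/h$, the maximum in (6) is then at least $2\tau t$. Markov's inequality gives $\Pr(\Lambda\le t)\le8Q\tau t/h^2$. Hence $\mathbb E\Psi(\Lambda)\le8Q\tau h^{-2}\int_0^\infty\Psi$, and

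$$
\mathbb E\,\mathrm{gap}(\bar x)\le CQ\tau^2/h^2. \tag{11}
$$

#### B.4.2 Smooth Priors

Since $\theta$ maximises $f+e$ on $\mathcal C_J^+$,

$$
f(\theta)\ge2(f+e)(\bar x)-M(f+2e),\qquad (f+e)(\bar x)\ge2f(\bar x)-M(f-e).
$$

Therefore

$$
\mathrm{gap}(\theta)\le4\,\mathrm{gap}(\bar x)+2\{M(f-e)-M(f)\}+\{M(f+2e)-M(f)\}. \tag{12}
$$

Let $a\in\{-1,2\}$, and note that $\mathrm{Var}\{W(x)-W(y)\}\le C\varrho(x,y)^2/h^2$.

Under (M), the spectral representation and (3) show that the increment variance of $f+ae$ exceeds that of $f$ by at most

$$
C|x-y|^2\Big[\frac{\tau^2}{h^2}+\int|\omega|^2\min\{1,(h|\omega|)^m\}s(\omega)\,\mathrm d\omega\Big]\le C|x-y|^2\Big(\frac{\tau^2}{h^2}+h^{2\nu-2}\Big).
$$

Lemma 11, (11) and (12) give $\mathbb E\,\mathrm{gap}(\theta)\lesssim\tau^{2-2/\nu}$. This is the claim for $\nu\ge2$.

Under (SE), remove $Sf-f$ using (4), and apply Lemma 11 to $f+aK\tau W$. This gives $\mathbb EM(f+ae)-\mathbb EM(f)\lesssim Q\tau^2n^2$. By (11) and (12), the bias is $\mathcal O(\tau^2n^2\log n)=\mathcal O(\tau^2L^2/\log L)$.

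#### B.4.3 Rough Priors

Let $1<\nu<2$, and recall that $h^\nu=\tau$. If (10) holds with $2^i\le q<2^{i+1}$, then $\Gamma(2^ih)\le4t\,2^{i(1-\nu)}(2^ih)^\nu$. Summing Lemma 12 over $i$ gives $\Pr(\Lambda\le t)\le C\sqrt t$. By (9), $\mathbb E\,\mathrm{gap}(\bar x)\le C\tau$.

Now $\mathrm{gap}(\theta)\le\mathrm{gap}(\bar x)+2\sup_{\mathcal C_J^+}|e|$. The noise contributes $\mathcal O(\tau)$ in expectation, because $Z$ is stationary and independent of $J$. Since $S$ is local and reproduces affine functions, subtracting the tangent plane at $\bar x$ gives

$$
\sup_{\mathcal C_J^+}|Sf-f|\le Cr\sup_{|x-\bar x|\le r}|\nabla f(x)-\nabla f(\bar x)|
$$

for $r=C_1h$ with $C_1$ large. Enlarge $C_1$ so that $\mathbb E\,\mathrm{gap}(\bar x)\le r^\nu$. By Lemma 13, the right side has expectation $\mathcal O(\tau)$. ∎

### B.5 Proof of the Lower Bounds in Theorem 4

#### B.5.1 Two Nearby Draws from the Prior

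**Lemma 14.** Let $b_j$ satisfy (F1) and $\sum_j|b_j|\le\tau/2$ on $\Omega$. There is a representation

$$
f=g+u,\qquad u=\sum_j\varepsilon_ja_jb_j,\qquad a_j\in[1/4,1/2],
$$

in which the $\varepsilon_j$ are independent uniform signs, independent of $(g,(a_j))$. If $z$ is a maximiser selected from $g$, then $B(\tau)\ge\mathbb E\,\mathrm{gap}(z)/4$.

*Proof.* We use the layering of the normal density due to Wilson (2000). For $v\in(0,1)$, let

$$
I_v=\big[-\sqrt{-2\log(1-v)},\ \sqrt{-2\log v}\,\big].
$$

Then $\int_0^1\mathbf 1\{t\in I_v\}\,\mathrm dv=e^{-t^2/2}$ and $|I_v|\ge\sqrt{2\log2}>1$. Cutting $I_v$ into $\lfloor|I_v|\rfloor$ equal pieces expresses the standard normal law as a mixture of uniform laws on intervals of length $\ell\in[1,2)$.

A uniform variable on such an interval can be written as $\eta+\varepsilon\ell/4$, where $\eta$ is uniform on the middle half and $\varepsilon$ is an independent sign. Apply this to each $\xi_j$ in (F1), and put $g=f^\circ+\sum\eta_jb_j$.

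Both $g+u$ and $g-u$ have the prior law, and they differ by at most $\tau/2$. For a $\tau$-stable rule $A$, the laws $A(g+u)$ and $A(g-u)$ therefore share a component of mass at least $1/2$. At every point, the gaps of the two paths sum to at least

$$
D=M(g+u)+M(g-u)-2M(g).
$$

Hence $2b(A)\ge\mathbb ED/2$. At $z$ the two gaps sum to exactly $D$, so $D\ge\mathrm{gap}(z)$. ∎

#### B.5.2 Matérn Kernels

Use (5) with $\ell=\tau^{1/\nu}$ and $\zeta(x)=x_1$ on a neighbourhood of $[0,1]^d$. For small $c_0$, Lemma 14 applies. Put $\rho=\ell^{\nu-1}=\tau^{1-1/\nu}$.

Let $\Omega'$ be the set of points whose closed $r_0$-ball lies in $\Omega$, with $r_0\le1$ chosen so that $\Omega'$ has nonempty interior. By full support,

$$
p_0:=\Pr\Big(\max_{\Omega'}f>1+\sup_{\Omega\setminus\Omega'}f\Big)>0 .
$$

On this event $z\in\Omega'$, because $\|u\|_\infty\le\tau/4$. Thus $\Pr(z\in\Omega')\ge p_0$.

Condition on $g$ and $(a_j)$, and choose $j$ with $z\in\ell(j+[0,1]^d)$. Flipping $\varepsilon_j$ changes $\partial_1f(z)$ by $2a_jc_0\rho\ge c_0\rho/2$. Therefore the event

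$$
E=\{z\in\Omega',\ |\nabla f(z)|\ge c_0\rho/4\}
$$

has probability at least $p_0/2$. On $E$, a step of length $r\le r_0$ from $z$ along $\nabla f(z)$ stays in $\Omega$, so

$$
\frac{rc_0\rho}{4}\le\mathrm{gap}(z)+r\sup_{|x-z|\le r}|\nabla f(x)-\nabla f(z)|.
$$

Suppose that $\mathbb E\,\mathrm{gap}(z)\le r\varpi(r)$. Taking expectations on $E$ and using Lemma 13 gives $\varpi(r)\ge c_1\rho$ for a constant $c_1>0$.

For small $\tau$, choose $r\le r_0$ with $\varpi(r)=c_1\rho/2$. The supposition then fails, so $B(\tau)\ge r\varpi(r)/4$. This is of order $\tau$ for $\nu<2$, of order $\tau/L$ for $\nu=2$, and of order $\tau^{2-2/\nu}$ for $\nu>2$.

#### B.5.3 Squared-Exponential Kernels

Let $\mathcal G$ be the set of $C^2$ functions whose Hessian lies between $-2I_d$ and $-I_d/2$ throughout $\Omega$. We first show that

$$
\Pr(f\in\mathcal G,\ x_1^\star\in E)\ge c|E|\qquad\text{for all Borel }E\subset(1/2,1). \tag{13}
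$$

Fix a small $\delta>0$. By (F3), choose $\psi\in\mathcal H$ with $\|\psi-x_1\|_{C^2}\le\delta$, and let $\hat\psi$ be its Wiener integral. For a large constant $K_0$, the event

$$
\mathcal V=\big\{\big\|f+|x|^2/2\big\|_{C^2}\le\delta,\ |\hat\psi|\le K_0\big\}
$$

has positive probability. On $\mathcal V$, we have $f+t\psi\in\mathcal G$ for $t\in[0,2]$. By strong concavity, its maximiser $x(t)$ is $4$-Lipschitz in $t$.

Since $\partial_1(f+t\psi)=t-x_1+\mathcal O(\delta)$, we have $x_1(0)<1/2$ and $x_1(2)=1$. The set $\{t\in[0,2]:x_1(t)\in E\}$ thus has measure at least $|E|/4$. For any measurable set $\mathcal F$ of paths and $t\in[0,2]$, the Cameron–Martin formula gives

$$
\Pr(f\in\mathcal F)=\mathbb E\big[\mathbf 1\{f+t\psi\in\mathcal F\}\,e^{-t\hat\psi-t^2\|\psi\|_{\mathcal H}^2/2}\big]\ge c\Pr(\mathcal V,\ f+t\psi\in\mathcal F).
$$

Averaging over $t$ proves (13).

Now let $k=\lfloor L/\log L\rfloor$ and $b_1(x)=\tau\,\mathsf T_k(x_1)w(x)/2$. The absolute values of the coefficients of $\mathsf T_k$ sum to at most $3^k$. By (F3),

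$$
\|b_1\|_{\mathcal H}\le\tau C^k\sqrt{k!}\le\tau^{1/2-o(1)} .
$$

Also $|b_1|\le\tau/2$, so Lemma 14 applies to this single function for small $\tau$. Markov's polynomial inequality gives $\|u\|_{C^2}\lesssim\tau k^4=o(1/k)$.

Suppose that $f\in\mathcal G$ and $1/2<x_1^\star<1-1/k$. Strong concavity gives

$$
|z-x^\star|^2/4\le\mathrm{gap}(z)\le u(x^\star)-u(z)\le\mathrm{Lip}(u)\,|z-x^\star|.
$$

Hence $|z-x^\star|<1/k$ for small $\tau$. Both first coordinates are then interior to $[-1,1]$, so $\partial_1g(z)=\partial_1f(x^\star)=0$. As $\|\nabla^2g\|\le3$,

$$
|\partial_1u(x^\star)|=|\partial_1g(x^\star)-\partial_1g(z)|\le3|z-x^\star|.
$$

It follows that

$$
\mathrm{gap}(z)\ge|\partial_1u(x^\star)|^2/36\ge c\tau^2\{\mathsf T_k'(x_1^\star)^2-C\}_+ .
$$

Put $\alpha_k=\arccos(1-1/k)\asymp k^{-1/2}$. Then

$$
\int_{1/2}^{1-1/k}\mathsf T_k'(t)^2\,\mathrm dt=k^2\int_{\alpha_k}^{\pi/3}\frac{\sin^2k\alpha}{\sin\alpha}\,\mathrm d\alpha\ge k^2\int_{k\alpha_k}^{k\pi/3}\frac{\sin^2v}{v}\,\mathrm dv\ge ck^2\log k .
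$$

By (13) and Lemma 14, $B(\tau)\gtrsim\tau^2k^2\log k\asymp\tau^2L^2/\log L$. ∎

### B.6 Proof of Proposition 6

Let $X_\lambda=\max_x\{\lambda|x-x^\star|-\mathrm{gap}(x)\}$. By (6), used with $n=1$ under (SE), $\mathbb EX_\lambda\le C\lambda^2$. Fatou's lemma gives $\liminf_{\lambda\downarrow0}X_\lambda/\lambda^2<\infty$ almost surely.

Suppose that $x^\star$ is interior and its Hessian has a unit null vector $v$. Testing $x=x^\star+a\lambda v$ gives $X_\lambda\ge a\lambda^2-o(\lambda^2)$ for every $a>0$. This event therefore has probability zero.

By full support, $x^\star$ is interior with positive probability. On that event the Hessian is almost surely nonsingular, and

$$
\frac{|\{\mathrm{gap}\le\tau/64\}|}{|\{\mathrm{gap}\le\tau/2\}|}\longrightarrow32^{-d/2}<\frac14 .
$$

For small $\tau$, the ratio is thus at most $1/4$ with probability bounded below.

For such a path, put $g=\min\{f,M(f)-\tau/2\}$. The density of $A(g)$ is constant on $\{\mathrm{gap}\le\tau/2\}$, so $A(g)$ gives mass at most $1/4$ to $\{\mathrm{gap}\le\tau/64\}$. Since $\|f-g\|_\infty\le\tau/2$, the law $A(f)$ gives this set mass at most $3/4$. The loss at $f$ is at least $\tau/256$. ∎

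### B.7 Proofs of the Regret Results

*Proof of Theorem 7.* Let $r_t$ be the expected regret of $\theta=\theta_{t+1}$. Conditional independence gives $r_t=\mathbb EM(f)-\mathbb E\mu_t(\theta)$. Both $f_t$ and its reflection $2\mu_t-f_t$ have the prior as their unconditional law. Since $f_t(\theta)\ge2\mu_t(\theta)-M(2\mu_t-f_t)$,

$$
b(A_t)=\mathbb EM(f)-\mathbb Ef_t(\theta)\le2r_t .
$$

Next, $r_t-b(A_t)=\mathbb EG_t(\theta)$, where $G_t=f_t-\mu_t$. Take a $1/T$-net of $\Omega$ with at most $CT^d$ points. Let $Y_t$ be the maximum of $|G_t|/\sigma_t$ over the net, with $0/0=0$. Gaussian tails give $\mathbb EY_t^2\le C\log T$.

Jensen's inequality gives $\mathbb E\,\mathrm{Lip}(G_t)\le2\mathbb E\,\mathrm{Lip}(f)$. Also $\mathrm{Lip}(\sigma_t)\le C$, because conditioning reduces increment variances. Therefore

$$
|G_t(\theta)|\le Y_t\{\sigma_t(\theta)+C/T\}+\mathrm{Lip}(G_t)/T .
$$

Every query sequence satisfies $\sum_{t<T}\sigma_t^2(\theta_{t+1})\le C\gamma_T$ (Srinivas et al., 2012; see Li, 2026, Appendix B.3, for $\varsigma\ge0$). Summing over $t$ and applying Cauchy–Schwarz completes the proof. ∎

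*Proof of Corollary 8.* Under Assumption 1, $\gamma_T\log T=o(T)$, and $\gamma_T=T^{o(1)}$ under (SE) (Iwazaki, 2025). Combine Theorem 7 with Theorem 4 and Proposition 6. AO attains the value-based threshold by Li's regret bound. ∎

*Proof of Proposition 9.* We have $\mathbb EV_t\ge\mathbb E\{(\min p_f)\int_\Omega\sigma_t^2\}$, and $\min p_f>0$ almost surely. Thus $\int_\Omega\sigma_t^2\to0$ in probability, and in mean by boundedness. Hence $\mathbb E\|f-f_t\|_{L^2}^2\to0$.

The differences $f-f_t$ are tight in $C(\Omega)$ and have uniformly integrable norms, because both terms have the prior law. It follows that

$$
\mathbb EW_{1,\infty}(\mathbb P_t,\delta_f)=\mathbb E\|f-f_t\|_\infty\to0 .
$$

The rule $g\mapsto\mathcal A_t(\delta_g)$ is $\tau$-stable, so its bias is at least $B(\tau)$. By (1), replacing $\delta_f$ with $\mathbb P_t$ changes the expected loss by at most $2\,\mathbb E[\|f\|_\infty\min\{1,W_{1,\infty}(\mathbb P_t,\delta_f)/\tau\}]$. This tends to zero by dominated convergence. ∎
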